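# Selective Gram-Schmidt orthonormalization can erase nearly orthonormal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selective Gram-Schmidt orthonormalization weakens a batch of cuts so that an interior point method can be restarted easily. We determine how much can be lost when $q$ central linear cuts are already nearly orthonormal in the Dikin metric, with singular values in $[1-\delta,1+\delta]$ and $\delta\le 1/4$. Such cuts leave an exponentially small fraction of the Dikin ellipsoid. When they are processed in the order given, the modified cuts leave a fraction $(1+\delta^2q)^{-\Theta(\delta^{-2})}$ in the worst case.

This loss can persist throughout a run. We construct a ball of radius $\varepsilon\asymp m^{-1/2}$ in $\mathbb R^m$ and an oracle that returns batches of $(1-o(1))m$ cuts with $\delta=o(1)$. The method with exact analytic centers, started from the unit ball, needs one batch if the cuts are unmodified and $m^{1-o(1)}=\varepsilon^{-2+o(1)}$ batches if they are modified. We also give a better single-iteration guarantee for a suitable order of the cuts, and examples with semidefinite and second order cone cuts.

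**Keywords:** Cutting plane methods, analytic center, selective orthonormalization, conic programming, lower bounds.

## 1 Introduction

Let $C$ be a convex subset of the unit ball of an $m$-dimensional Euclidean space $Y$, and suppose that $C$ contains a ball of radius $\varepsilon$. An analytic center cutting plane method looks for a point of $C$ by minimizing the barrier function $F$ of an outer approximation. If the minimizer $\bar y$ is not in $C$, an oracle supplies a batch of $q$ cuts through $\bar y$, and their barriers are added to $F$. For the analysis of such methods, see [2, 3, 10].

Restarting after a batch has been added requires a direction that is strictly feasible for all the new cuts. Goffin and Vial [3] find one by solving a nonlinear program. Selective Gram-Schmidt orthonormalization (SGSO) instead weakens the cuts until a direction can be written down. It was introduced for linear cuts by Mitchell and Ramaswamy [6] and extended to conic cuts by Mitchell and Basescu [5]. Theorem 8 of [5] bounds the number of cuts by $O^*(m\Theta P^3/\varepsilon^2)$, where $P$ bounds the batch size and $\Theta$ the barrier parameter of a cut. The modification is described there as slight, and unmodified cuts are expected to do at least as well.

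In this paper, we measure the difference in a case that looks favorable for SGSO: linear cuts that are almost orthonormal to begin with. Call the *strength* of a batch the negative logarithm of the fraction of the Dikin ellipsoid that satisfies it. If the singular values of the batch are within $\delta\le1/4$ of one, its strength is $\Omega(q)$. We show that the worst-case strength after SGSO, applied in the order given, is

$$\Theta\big(\delta^{-2}\ln(1+\delta^2q)\big).$$

Thus SGSO keeps a constant share of the strength of every such batch if and only if $\delta=O(q^{-1/2})$. For fixed $\delta$ it may keep only $O(\ln q)$.

We then use the extremal batch at every iteration of the method with exact centers. The oracle returns almost a full orthonormal basis of cuts at each call, yet the SGSO algorithm makes $\varepsilon^{-2+o(1)}$ calls. Up to the $o(1)$, this is the classical lower bound for oracles that return a *single* cut [7]. With the same oracle, the unmodified algorithm stops after one batch.

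We are not aware of earlier lower bounds for SGSO. Our use of new orthogonal directions at each call comes from the resisting oracles of Nemirovski and Yudin [7]. The batch is in the spirit of Wilkinson's growth example for Gaussian elimination [9], since it relies on the order of the operations. In the opposite direction, Hall, Prymak and Sujsuntinukul [4] bound from below the Gaussian measure of a cone containing its dual. Their result limits how *strong* a batch of pairwise acute cuts can be.

The guarantee for SGSO is proved in §2. The extremal batch is built in §3, and §4 shows that it matches the guarantee. The lower bound on the number of oracle calls is in §5. Semidefinite and second order cone cuts are treated in §6.

### Notation and scaling

We write a central cut as $A_i^*d\in K_i$, where $d=y-\bar y$. This reverses the signs in [5] and does not affect the procedure. Let $e_i$ be the chosen interior point of $K_i$, and let $\Gamma=(\nabla^2F(\bar y))^{-1}$. The Dikin ellipsoid is $\{d:\langle d,\Gamma^{-1}d\rangle\le1\}$.

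SGSO starts from $\bar A_i=A_i$. Its first sweep takes $i=1,\dots,q$ and, for each $i$, takes $j=1,\dots,i$ and performs

$$\bar A_i^*d\ \leftarrow\ \bar A_i^*d+\lambda\langle\bar A_je_j,d\rangle e_i. \tag{1}$$

Here $\lambda\ge0$ is the least value for which the new $\bar A_i^*$ maps $\Gamma\bar A_je_j$ into $K_i$. The remaining steps consist of positive rescalings and further updates of the form (1) with $\lambda\ge0$. They can only enlarge the feasible set [5, Lemma 1].

Except in §5, we choose coordinates in which $\Gamma=I$. For linear cuts $\langle a_i,d\rangle\ge0$, the update becomes

$$\text{if }\langle\bar a_i,\bar a_j\rangle<0,\qquad \bar a_i\leftarrow\bar a_i-\frac{\langle\bar a_i,\bar a_j\rangle}{\|\bar a_j\|^2}\,\bar a_j. \tag{2}$$

After the first sweep the normals have pairwise nonnegative inner products [5, Proposition 1], and the remaining steps only rescale them. Rescaling changes neither the cuts nor the analytic center, so we ignore it.

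A batch is *$\delta$-orthonormal* if, up to a common positive factor, the singular values of $\Gamma^{1/2}[A_1,\dots,A_q]$ lie in $[1-\delta,1+\delta]$ and this operator is injective. We write $g$ for a standard Gaussian vector and $\Phi$ for the standard normal distribution function. The strength of a batch equals $-\ln\Pr(g\text{ satisfies all the cuts})$.

## 2 The strength that always survives

We first record the strength of the unmodified cuts.

**Lemma 1** *A $\delta$-orthonormal batch of $q$ linear cuts with $\delta\le1/4$ has strength at least $q\ln(6/5)$.*

**Proof:** The density of $(\langle a_i,g\rangle)_{i\le q}$ at $x$ is at most $(2\pi)^{-q/2}(1-\delta)^{-q}\exp(-\|x\|^2/(2(1+\delta)^2))$. Its integral over the orthant is $\big(\frac{1+\delta}{2(1-\delta)}\big)^q\le(5/6)^q$. □

SGSO never changes the part of a normal that is orthogonal to the earlier normals. This gives the following guarantee.

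**Theorem 1** *Let $0<\delta\le1/4$. After SGSO, every $\delta$-orthonormal batch of $q$ linear cuts has strength at least $\frac1{192}\delta^{-2}\ln(1+\delta^2q)$.*

**Proof:** Let $f_1,\dots,f_q$ be the ordinary Gram-Schmidt basis. Write $a_i=\rho_if_i+p_i$ with $p_i=\sum_{j<i}x_ja_j$. Then $\rho_i\ge1-\delta$. The Gram matrix of the $a_j$ is within $2\delta$ of $(1+\delta^2)I$ in operator norm, so

$$\|p_i\|^2=\langle a_i,p_i\rangle\le2\delta\|x\|\le\frac{2\delta}{1-\delta}\|p_i\|.$$

Each update (2) fixes $\rho_if_i$ and applies an orthogonal projection to the other component. Hence $\bar a_i$ is a positive multiple of $f_i+\bar p_i$, where $\bar p_i\in\operatorname{span}(f_1,\dots,f_{i-1})$ and $\|\bar p_i\|\le\eta:=4\delta$.

Put $X_i=\langle f_i,g\rangle$ and $Y_i=\langle\bar p_i,g\rangle$, so that $Y_i$ is determined by $X_1,\dots,X_{i-1}$. Fix $\tau\ge0$. By Markov's inequality, more than $q/2$ of the $Y_i$ exceed $\tau$ with probability at most $2(1-\Phi(\tau/\eta))\le e^{-\tau^2/(2\eta^2)}$. Also, the products

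$$\prod_{i\le n}\mathbb 1[X_i+Y_i\ge0]\;\Phi(\tau)^{-\mathbb 1[Y_i\le\tau]}$$

form a supermartingale. The probability $\gamma$ that all the modified cuts hold therefore satisfies

$$\gamma\le e^{-\tau^2/(2\eta^2)}+\Phi(\tau)^{q/2}.$$

Take $\tau^2=\frac12\ln(1+\eta^2q)$ and let $D=\eta^{-2}\ln(1+\eta^2q)$. Using $1-\Phi(\tau)\ge e^{-\tau^2}/(2\sqrt2)$ and $\ln(1+x)\le x/\sqrt{1+x}$, we obtain $\gamma\le2e^{-D/6}$. Since also $\gamma\le1/2$, we have $\gamma^2\le e^{-D/6}$. The strength is thus at least $D/12$. □

A better guarantee is available if the cuts may be reordered. We use a theorem of Bourgain and Tzafriri [1] (see also [11]). There is an absolute $c_0>0$ such that, for $0<\theta<1$, every symmetric $q\times q$ matrix $E$ with zero diagonal has a principal submatrix of order at least $c_0\theta^2q$ and norm at most $\theta\|E\|$.

**Corollary 1** *Every $\delta$-orthonormal batch of $q$ linear cuts with $0<\delta\le1/4$ has an order in which SGSO keeps strength $\Omega(\min\{q,\sqrt q/\delta\})$.*

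**Proof:** After the normals are scaled to unit length, their Gram matrix is $I+E$ with $\|E\|\le4\delta/(1-\delta)^2\le8\delta$. Take $\theta=\frac18\min\{1,(\delta^2q)^{-1/4}\}$. This selects $s=\Omega(\min\{q,\sqrt q/\delta\})$ cuts that are $\delta'$-orthonormal, where $\delta'=8\theta\delta\le1/4$ and $\delta'^{-2}\ge\sqrt q/\delta$. Put these cuts first. By Theorem 1 they alone keep strength $\Omega(\min\{s,\delta'^{-2}\})$. □

## 3 A batch that collapses

We arrange the cuts in layers of doubling size. Each cut has small inner products of both signs with cuts of the preceding layer, and the signs cancel in the operator norm. SGSO responds only to the negative ones, by adding an *average* of modified cuts from that layer. As a result, every modified cut inherits the same component from the first layer.

Fix an integer $r\ge9$ and put $k=2^r$. For $t=0,\dots,L-1$, layer $t$ consists of the pairs $(x,\sigma)$ with $x\in\mathbb F_2^{\,r+4+t}$ and $\sigma\in\{+1,-1\}$. It has $n_t=32k\,2^t$ elements, and we put $q=\sum_tn_t$. These pairs index the cuts and also an orthonormal basis $f_{x,\sigma}$ of $\mathbb R^q$. The cuts are ordered layer by layer, and within a layer by *decreasing* lexicographic order of $x$.

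Write a word of layer $t+1$ as $(w,h)$, with $w\in\mathbb F_2^{\,4+t}$ and $h\in\mathbb F_2^{\,r+1}$. It will interact with the $k$ words $(u,w)$ of layer $t$, where $u\in\mathbb F_2^{\,r}$. Define $\hat u=(u,0)$ for $u\ne0$ and $\hat u=(0,\dots,0,1)$ for $u=0$, and put $\chi_h(u)=(-1)^{h\cdot\hat u}$. The words $\hat u$ are distinct and nonzero, so

$$\chi_h\chi_{h'}=\chi_{h+h'},\qquad\sum_h\chi_h(u)=0,\qquad\sum_h\chi_h(u)\chi_h(u')=2k\,\mathbb 1[u=u']. \tag{3}$$

We now define the normals $a_{x,\sigma}$, together with vectors $b_{x,\sigma}=f_{x,\sigma}+p_x$ that will turn out to be the output of SGSO. In layer $0$, take $a_{x,\sigma}=b_{x,\sigma}=f_{x,\sigma}$. Suppose that in layer $t$ we have $\langle p_x,p_{x'}\rangle=\varphi_t(x+x')$ for some function $\varphi_t$. With $u'\ge u$ referring to lexicographic order, set

$$c_u=\frac1k\Big(1+\sum_{u'\ge u}\varphi_t(u+u',0)\Big), \tag{4}$$

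$$a_{(w,h),\sigma}=f_{(w,h),\sigma}-\sum_u\chi_h(u)\,c_u\,\big(f_{(u,w),+}-f_{(u,w),-}\big), \tag{5}$$

$$b_{(w,h),\sigma}=a_{(w,h),\sigma}+\frac1k\sum_ub_{(u,w),\chi_h(u)}. \tag{6}$$

The next lemma shows that the recursion can always be continued.

**Lemma 2** *In every layer $t$, the vectors $p_x$ are supported on earlier layers and satisfy $\langle p_x,p_{x'}\rangle=\varphi_t(x+x')$, where*

$$\varphi_t\ge0\qquad\text{and}\qquad\sum_u\varphi_t(u,0)\le\tfrac12.$$

**Proof:** Let $\psi_t(j)$ be the mean of $\varphi_t$ over the words that vanish beyond position $j$. If $j$ exceeds the word length, the mean is over all words. We prove the lemma by induction, together with

$$k\,\psi_t(j)\le3\cdot2^{-j}+\tfrac5{16}(1-2^{-t})\qquad(j\ge0). \tag{7}$$

The case $j=r$ of (7) gives $\sum_u\varphi_t(u,0)\le1/2$. For $t=0$ we have $\varphi_0=0$.

Assume the claims for $t$, and put $\gamma_u=c_u-\frac1{2k}$, so that $0<\gamma_u\le1/k$. By (5) and (6),

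$$p_{(w,h)}=\sum_u\Big[\frac{f_{(u,w),+}+f_{(u,w),-}}{2k}-\chi_h(u)\gamma_u\big(f_{(u,w),+}-f_{(u,w),-}\big)\Big]+\frac1k\sum_up_{(u,w)}.$$

The first sum is supported on layer $t$ and the second on earlier layers. Inner products of these vectors therefore depend only on the sum of the two words, and

$$\varphi_{t+1}(w,h)=\mathbb 1[w=0]\Big(\frac1{2k}+2\sum_u\chi_h(u)\gamma_u^2\Big)+\frac1k\sum_u\varphi_t(u,w). \tag{8}$$

As $u'$ ranges over the words greater than $u$, the sum $u+u'$ ranges over the nonzero words whose first $1$ is in a position where $u$ has a $0$. So $c_u$ and $\gamma_u$ are nonnegative combinations of $1$ and the functions $\mathbb 1[u_i=0]=\frac12(1+(-1)^{u_i})$. It follows that $c_u^2$ and $\gamma_u^2$ are nonnegative combinations of characters of $\mathbb F_2^{\,r}$. Each of them then has a nonnegative inner product with every character.

The function $\chi_h$ agrees with a character except possibly at $u=0$. Hence $\sum_u\chi_h(u)\gamma_u^2\ge-2/k^2$, and the first bracket in (8) lies between $0$ and $5/(2k)$. In particular $\varphi_{t+1}\ge0$.

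Finally, average (8) over the words vanishing beyond position $j$. The fraction with $w=0$ is $2^{-\min\{j,4+t\}}$, so

$$k\,\psi_{t+1}(j)\le\tfrac52\big(2^{-j}+2^{-4-t}\big)+k\,\psi_t(j+r).$$

This gives (7) for $t+1$. □

**Proposition 1** *SGSO transforms the normals $a_{x,\sigma}$ into the normals $b_{x,\sigma}$.*

**Proof:** Layer $0$ is orthonormal and is unchanged. Consider $a=a_{(w,h),\sigma}$ in layer $t+1$, and assume the claim for all earlier cuts. The outputs in layers before $t$ are orthogonal to $a$ and cause no update.

For an output $b_{x,\sigma'}$ in layer $t$, the inner product $\langle a,b_{x,\sigma'}\rangle$ is the coefficient of $f_{x,\sigma'}$ in $a$. This coefficient is negative exactly when $x=(u,w)$ and $\sigma'=\chi_h(u)$ for some $u$. Outputs in layer $t$ have nonnegative inner products with one another, so no other output in this layer can cause an update.

Suppose that $\frac1kb_{(u',w),\chi_h(u')}$ has been added for each $u'>u$. By (4), the inner product of the current vector with $b=b_{(u,w),\chi_h(u)}$ is

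$$-c_u+\frac1k\sum_{u'>u}\varphi_t(u+u',0)=-\frac{1+\varphi_t(0)}k=-\frac{\|b\|^2}k.$$

So (2) adds exactly $b/k$. At the end of layer $t$ the current vector is (6). Its inner products with the earlier outputs of layer $t+1$ are values of $\varphi_{t+1}$, which are nonnegative, so there are no more updates. □

From now on we use a single index $i$ for the cuts. Let $M$ and $\bar M$ be the matrices with rows $a_i$ and $b_i$. Let $S\subseteq\mathbb R^q$ be the subspace of vectors that are constant on each layer.

**Lemma 3**

1. *$\|M-I\|\le\sqrt{18/k}<1/4$, and both $M$ and $M^T$ fix every vector of $S$.*
2. *If $z\in S$ has value $z_s$ on layer $s$, and $i$ is in layer $t$, then $\langle b_i,z\rangle=z_0+\dots+z_t$.*
3. *The sum of the $b_i$ over layer $t$ lies in $S$. Its value is $n_t/n_s$ on each layer $s\le t$ and zero on later layers.*
4. *If $L=r^2$, then $\|\bar Mz\|^2\le75k\|z\|^2$ for all $z\in S^\perp$.*

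**Proof:** The matrix $I-M$ consists of blocks, one for each $t$ and $w$, with disjoint rows and disjoint columns. A block has entry $\sigma'\chi_h(u)c_u$ in row $(h,\sigma)$ and column $(u,\sigma')$. By (3), its row and column sums vanish and its squared norm is at most $8k\max_uc_u^2$. Since $c_u\le3/(2k)$, part 1 follows.

Equation (6) says that $\bar M=M+Q\bar M$ for a nonnegative matrix $Q$ that maps each layer to the next. The row sums of $Q$ are $1$ outside layer $0$. By (3), its column sums are $2$ outside the last layer. Parts 2 and 3 follow by induction on $t$, and we also get $\|Q\|\le\sqrt2$.

For part 4, note that $M$ and $Q$ preserve $S^\perp$. Let $z\in S^\perp$ be supported on one layer. The vector $Qz$ does not depend on $\sigma$. If a vector depends only on the first $\ell$ bits of $x$, then its image under $Q$ depends only on the first $\max\{\ell-r,0\}$ bits. Words have length at most $r^2+r+3$. So $Q^{r+3}z$ is constant on its layer and has sum zero, which means that it vanishes. Therefore, on $S^\perp$,

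$$\|\bar M\|=\|(I-Q)^{-1}M\|\le\frac54\sum_{s=0}^{r+2}2^{s/2}\le\sqrt{75k}.\qquad\square$$

## 4 The loss in one iteration

A batch is weak if one short vector has a large slack in all of its cuts. To quantify this we use Slepian's inequality [8]. If $X_1,\dots,X_q$ are jointly Gaussian standard variables with nonnegative correlations, then $\Pr(\min_iX_i\ge-h)\ge\Phi(h)^q$.

**Lemma 4** *Let $b_1,\dots,b_q$ be nonzero and have pairwise nonnegative inner products. Suppose that $\langle b_i,v\rangle\ge\|b_i\|$ for all $i$, where $\|v\|^2\le B$. Then the batch has strength at most $4B\ln(1+q/B)$.*

**Proof:** Let $K$ be the cone defined by the cuts, and let $h\ge0$. Slepian's inequality and the Cauchy-Schwarz inequality give

$$\Phi(h)^q\le\Pr(g+hv\in K)=\mathbb E\big[\mathbb 1_K(g)\,e^{h\langle v,g\rangle-h^2\|v\|^2/2}\big]\le\Pr(g\in K)^{1/2}e^{h^2B/2}.$$

Since $-\ln\Phi(h)\le e^{-h^2/2}$, the strength is at most $h^2B+2qe^{-h^2/2}$. Take $h^2=2\ln(1+q/B)$ and use $x/(1+x)\le\ln(1+x)$. □

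**Theorem 2** *For every $q\ge1$ and $0<\delta\le1/4$, there is a $\delta$-orthonormal batch of $q$ linear cuts in $\mathbb R^q$ whose strength after SGSO is at most*

$$7200\,\delta^{-2}\ln(1+\delta^2q).$$

*In a different order, SGSO leaves at least $q/6$ of these cuts unchanged and keeps strength $\Omega(q)$.*

**Proof:** Take the least $r$ with $18/k\le\delta^2$. Then $r\ge9$ and $k<36/\delta^2$. Take enough layers in §3 and keep the first $q$ cuts. They lie in the span of the first $q$ basis vectors, they are $\delta$-orthonormal by Lemma 3, and their outputs are still the $b_i$.

Let $v$ equal $5/4$ on the retained coordinates of layer $0$ and zero elsewhere. By Lemma 3, and because (2) does not increase norms,

$$\langle b_i,v\rangle=5/4\ge\|a_i\|\ge\|b_i\|.$$

Also $\|v\|^2\le50k\le1800/\delta^2$. Lemma 4 gives the first claim.

Some layer contains at least $q/3$ of the retained cuts, and at least half of these agree in the last bit of $x$. Two such normals are either orthogonal or have inner product $2\sum_u\chi_{h+h'}(u)c_u^2$. Here $\chi_{h+h'}$ is a character of $\mathbb F_2^{\,r}$, so the inner product is nonnegative by the proof of Lemma 2. If these cuts come first, SGSO does not change them, and Lemma 1 applies. □

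Theorems 1 and 2 determine the worst case up to absolute constants, uniformly in $q$ and $\delta$. The last part of Theorem 2 shows that the collapse is caused by the procedure. It is not forced by the requirement that the normals be pairwise acute.

## 5 Slow global convergence

We now run the whole algorithm. It starts from the unit ball with barrier $-\ln(1-\|y\|^2)$, one of the two initializations in [5]. It queries exact analytic centers and processes each batch in the order returned.

For $r\ge9$, put

$$k=2^r,\qquad L=r^2,\qquad q=32k(2^L-1),\qquad N=\Big\lfloor\frac{2^L-1}{6000k}\Big\rfloor,$$

and let $m=q+(N-1)(L-1)$ and $\varepsilon=1/(4\sqrt q)$. As $r\to\infty$, we have $q=(1-o(1))m$ and $N=m\,2^{-O(\sqrt{\ln m})}$.

**Theorem 3** *There are a ball $C$ of radius $\varepsilon$ inside the unit ball of $\mathbb R^m$ and an oracle for $C$ with the following properties.*

1. *With unmodified cuts, the second query point lies in $C$.*
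2. *With SGSO, the first $N+1$ query points lie outside $C$. Each of the first $N$ batches consists of $q$ linear cuts and is $\sqrt{18/k}$-orthonormal for the current $\Gamma$.*

Take an orthogonal decomposition

$$Y=\mathbb Re_0\oplus E_1\oplus\dots\oplus E_N\oplus Z,\qquad\|e_0\|=1,\quad\dim E_j=L-1,\quad\dim Z=q-L.$$

Let $C$ be the ball of radius $\varepsilon$ centered at $(1-\varepsilon)e_0$. Write $y_0=\langle y,e_0\rangle$, and let $\mathbf 1\in\mathbb R^q$ be the vector of all ones.

A point $y^j$ is *admissible at stage $j$* if it lies in $\mathbb Re_0\oplus E_1\oplus\dots\oplus E_{j-1}$ and $0\le y^j_0\le1/5$. A linear map $T_j:\mathbb R^q\to Y$ is *admissible at stage $j$* if:

- $T_j(\mathbf 1/\sqrt q)=\beta_je_0$ with $1\le\beta_j\le2$;
- $T_j$ maps $S\cap\mathbf 1^\perp$ isometrically onto $E_j$;
- $T_j$ maps $S^\perp$ onto $Z$ with norm at most $2$.

At an admissible $y^j$, the oracle will return the cuts

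$$\langle T_ja_i,\,y-y^j\rangle\ge0,\qquad i=1,\dots,q. \tag{9}$$

These cuts are valid. Indeed, $\langle a_i,\mathbf 1\rangle=1$ gives $\langle T_ja_i,e_0\rangle\ge1/\sqrt q$, and the rest of $T_ja_i$ lies in $E_j\oplus Z$ and has norm at most $5/2$. So on $C$ the left side of (9) is at least $(\frac45-2\varepsilon)/\sqrt q-\frac52\varepsilon>0$.

If $T_j^*\Gamma T_j$ is a multiple of the identity, the batch is $\sqrt{18/k}$-orthonormal, and by Proposition 1 SGSO turns its normals into $T_jb_i$. The following lemma shows that this can be arranged at every stage.

**Lemma 5** *Let $1\le J\le N$, and let $y^j$ and $T_j$ be admissible at stage $j$ for all $j\le J$. Let $y$ minimize*

$$F(y)=-\ln(1-\|y\|^2)-\sum_{j\le J}\sum_i\ln s_{ij},\qquad s_{ij}=\langle T_jb_i,\,y-y^j\rangle.$$

*Then $y$ is admissible at stage $J+1$ and has a nonzero component in $E_J$. If $J<N$, there is an admissible $T_{J+1}$ for which $T_{J+1}^*(\nabla^2F(y))^{-1}T_{J+1}$ is a multiple of the identity.*

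**Proof:** Put $\eta=2L/\sqrt q$. Since $L^2\le13k$, the choice of $N$ gives

$$\eta^2n_0J\le\frac1{100},\qquad\frac{kn_0J}q\le\frac1{6000},\qquad\frac{L^2n_0}q\le\frac12. \tag{10}$$

By part 2 of Lemma 3,

$$0\le\langle T_jb_i,e_0\rangle\le\eta. \tag{11}$$

*Location of the center.* Let $V=\mathbb Re_0\oplus E_1\oplus\dots\oplus E_J$. This subspace contains the strictly feasible point $(1-\varepsilon)e_0$. At a point of $V$ we have $T_j^*(y-y^j)\in S$. So the slacks $s_{ij}$ are constant on layers, and $\nabla F\in V$, by parts 2 and 3 of Lemma 3. The minimizer over $V$ is therefore the global minimizer.

Write $y=y_0e_0+y'$ and $y'=\sum_jy_{(j)}$ with $y_{(j)}\in E_j$. Put $W=2/(1-\|y\|^2)$. The optimality condition is

$$y=\sum_jT_jG_j,\qquad G_j=\frac1W\sum_i\frac{b_i}{s_{ij}}. \tag{12}$$

Define

$$\omega_j=\frac1{Wn_0}\sum_i\frac1{s_{ij}}>0.$$

By part 3 of Lemma 3, the vector $G_j\in S$ has value $\omega_j$ on layer $0$ and a value in $[0,2^{-s}\omega_j]$ on layer $s$. The mean $\mu_j$ of its coordinates is at most $Ln_0\omega_j/q\le\omega_j/(2L)$. By (12), $y_{(j)}=T_j(G_j-\mu_j\mathbf 1)$. Hence

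$$\frac{\omega_j}2\le\langle T_jb_i,y'\rangle\le2\omega_j,\qquad\|y_{(j)}\|^2\ge\frac{n_0\omega_j^2}4. \tag{13}$$

Taking the $e_0$ component of (12), and using (10), (11) and (13), we obtain

$$0\le y_0\le\eta n_0\sum_j\omega_j\le2\eta\sqrt{n_0J}\,\|y'\|\le\frac{\|y'\|}5. \tag{14}$$

This proves the first assertion.

*The slacks.* We have $\langle T_jb_i,e_0-y^j\rangle\ge0$, so $\langle T_jb_i,y-e_0\rangle\le s_{ij}$. The inner product of (12) with $W(y-e_0)$ then gives $W(\|y\|^2-y_0)\le qJ$. As $W\|y\|^2=W-2$ and $y_0\le1/5$, it follows that $W\le2qJ$.

By (11) and (13), $\omega_j/2-\eta\le s_{ij}\le2\omega_j+\eta$. The definition of $\omega_j$ now yields

$$\omega_j(2\omega_j+\eta)\ge\frac q{Wn_0}\ge\frac1{2n_0J}\ge50\eta^2.$$

Thus $\omega_j\ge4\eta$. Consequently $s_{ij}\ge\omega_j/4$ and $\frac94\omega_j^2\ge q/(Wn_0)$, which give

$$s_{ij}^{-2}\le\frac{36Wn_0}q,\qquad\sum_is_{ij}^{-2}\le4Wn_0. \tag{15}$$

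*The Hessian.* We have

$$H:=\nabla^2F(y)=WI+W^2yy^T+\sum_jT_j\Big(\sum_is_{ij}^{-2}b_ib_i^T\Big)T_j^*.$$

Each matrix in parentheses is symmetric and maps $S$ into $S$, so it also preserves $S^\perp$. Hence $H$ preserves $V$ and $Z$, and it equals $WI$ on each $E_l$ with $l>J$. By part 4 of Lemma 3, (15) and (10),

$$WI\preceq H|_Z\preceq\Big(W+J\cdot4\cdot75k\cdot\frac{36Wn_0}q\Big)I\preceq4WI. \tag{16}$$

Define $\beta>0$ by $\langle e_0,H^{-1}e_0\rangle=1/(W\beta^2)$. Then $\beta\ge1$, because $H\succeq WI$. For an upper bound, let $\kappa=y_0/\|y'\|^2$ and $d=e_0-\kappa y'$. This vector satisfies $\langle d,e_0\rangle=1$ and $\langle d,y\rangle=0$, and (14) gives $\kappa\|y'\|\le1/5$. By (11) and (13), $\langle T_jb_i,d\rangle^2\le\eta^2+4\kappa^2\omega_j^2$. Therefore

$$\frac{\langle d,Hd\rangle}W\le1+\frac1{25}+4n_0\sum_j\big(\eta^2+4\kappa^2\omega_j^2\big)\le1+\frac1{25}+4\Big(\frac1{100}+\frac{16}{25}\Big)<4.$$

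Since $\langle e_0,H^{-1}e_0\rangle\langle d,Hd\rangle\ge1$, we get $\beta\le2$.

Now let $T_{J+1}$ send $\mathbf 1/\sqrt q$ to $\beta e_0$ and map $S\cap\mathbf 1^\perp$ isometrically onto $E_{J+1}$. On $S^\perp$, let it be an isometry onto $Z$ followed by $(H|_Z/W)^{1/2}$. This map is admissible by (16), and $T_{J+1}^*H^{-1}T_{J+1}=I/W$. □

**Proof of Theorem 3:** The first query point is $y^1=0$, where $\Gamma=I/2$. Let $T_1$ be an admissible isometry. Lemma 5 then defines the SGSO query points $y^2,\dots,y^{N+1}$ and the maps $T_2,\dots,T_N$ inductively.

These points are distinct, because $y^{j+1}$ is the first one with a component in $E_j$. They lie outside $C$, because $y_0^j\le1/5$. Let the oracle return (9) at $y^j$ for $j\le N$, and any separating cut at other points outside $C$. This proves part 2.

The unmodified algorithm receives the same first batch. By Lemma 3, $\sum_iT_1a_i=\sqrt q\,e_0$, and every slack at the point $\rho e_0$ equals $\rho/\sqrt q$. This point is the new center when $2\rho/(1-\rho^2)=q/\rho$, that is, when $\rho^2=q/(q+2)$. Since $1-\rho\le2/q\le2\varepsilon$, it lies in $C$. □

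The SGSO run adds at least $qN=(m/\varepsilon^2)^{1-o(1)}$ cuts. So in the regime $m\asymp P\asymp\varepsilon^{-2}$, the bound of [5, Theorem 8] cannot be reduced below this level, even for oracles with nearly orthonormal batches. The example does not show that the factor $P^3$ in that bound is needed.

## 6 Semidefinite and second order cone cuts

For a large cone, the update (1) repairs a violation in one direction by relaxing the cut in all directions. A polynomial loss then occurs without any layers. We use the trace inner product on symmetric matrices.

**Proposition 2** *Fix $0<\delta\le1/4$ and let $\Gamma=I$. For large $n$ and $p$, there are $\delta$-orthonormal batches of the following kinds.*

1. *A batch of $O(\sqrt n/\delta)$ linear cuts followed by one second order cone cut of dimension $n+1$. Its strength is $\Omega(n)$ before SGSO and $O(\sqrt n/\delta)$ afterwards.*
2. *A batch of $O(\sqrt p/\delta)$ linear cuts followed by one semidefinite cut of order $p$. Its strength is $\Omega(p^2)$ before SGSO and $O(\sqrt p/\delta)$ afterwards.*

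**Proof:** The variables are $t\in\mathbb R^\ell$, together with either $(x_0,x)\in\mathbb R^{n+1}$ or a symmetric matrix $X$ of order $p$. The linear cuts are $t_j\ge0$, and the conic cut is

$$x_0\ge\|x-\delta(t,0)\|\qquad\text{or}\qquad X-\delta\operatorname{diag}(t,0)\succeq0.$$

The combined operator is within $\delta$ of the identity. For Gaussian variables, let $\rho=\mathbb E\|x\|\le\sqrt n$ in the first case and $\rho=\mathbb E\|X\|_{\rm op}=O(\sqrt p)$ in the second. Take $\ell=\lceil\max\{100,16\rho/\delta\}\rceil$.

The original second order cone cut implies $x_0\ge\|(x_{\ell+1},\dots,x_n)\|$. This has probability at most $2^{-(n-\ell)/2}$.

The original semidefinite cut implies that the trailing principal submatrix $X'$ of order $p-\ell$ satisfies $\|X'\|_*-\operatorname{tr}X'=0$, where $\|\cdot\|_*$ is the nuclear norm. This function is $2\sqrt p$-Lipschitz. Its mean is at least $(\mathbb E\|X'\|_F)^2/\mathbb E\|X'\|_{\rm op}=\Omega(p^{3/2})$. By Gaussian concentration, it vanishes with probability $e^{-\Omega(p^2)}$.

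In the first sweep, the $j$th linear cut adds $\delta t_j$ to $x_0$, or adds $\delta t_jI$ to the matrix. Later updates only enlarge the feasible set. So all the modified cuts hold whenever $t\ge0$, $x_0\ge0$ in the first case, and

$$\delta\Big(\sum_jt_j-\|t\|\Big)\ge\|x\|\quad\text{or}\quad\|X\|_{\rm op},\ \text{respectively}.$$

Condition on the sign constraints. By Chebyshev's and Markov's inequalities, $\sum_jt_j<\ell/2$ has probability at most $5/\ell$, and $\|t\|>\ell/4$ has probability at most $16/\ell$. The norm on the right exceeds $\delta\ell/4$ with probability at most $1/4$. The modified cuts therefore hold with probability at least $2^{-\ell-2}$. □

## 7 Conclusions

Near-orthonormality of a batch does not make the SGSO modification small. For linear cuts processed in the order given, the worst-case surviving strength is $\Theta(\delta^{-2}\ln(1+\delta^2q))$. With exact centers, the loss can turn a run that needs one batch into a run that needs $m^{1-o(1)}$ batches. The easy restart can thus cost almost the whole benefit of receiving many cuts at once.

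The batch behind Theorems 2 and 3 depends on its order, and Corollary 1 shows that a good order always keeps strength $\Omega(\sqrt q)$ on nearly orthonormal linear batches. We have not determined whether that corollary is sharp, or whether a pivoting rule can prevent a polynomial increase in the number of oracle calls.
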